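\documentclass[10pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{^{\mathsf T}}

\title{Order-optimal reuse of coarse solutions in asynchronous\\ coarse-space correction for Poisson's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The asynchronous two-level solver of Gbikpi-Benissan and Magoul\`es applies each coarse solution up to $\zeta$ times, with a damping factor $\theta$. How to choose $\zeta$ was left open. This paper determines the answer, up to constants, for the finite-difference Poisson problem on a cube, with relaxed block-Jacobi iterations and one constant coarse function per cubic subdomain. Speed ratios and interface delays are bounded, the coarse latency is arbitrary, and all processes take snapshots and apply corrections at common steps. With $\theta$ a small constant, every $\zeta\le H/h$ gives convergence. The error bound then gains a factor $1-ch/H$ per correction, fresh or stale, whatever the number of subdomains. Matching lower bounds hold even under balanced load. If $\theta\zeta>3H/h$, the solver diverges for some latency once there are enough subdomains. With $\zeta=1$, no choice of $\theta$ gains more than a factor $1-Ch/H$ per coarse solve uniformly in the number of subdomains, whereas $\zeta=H/h$ gains a constant factor when the latency is at least $H/h$.
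\end{abstract}

\section{Introduction}

Let
\[
Ax=b
\]
be the discretization of an elliptic equation with mesh size $h$, to be solved by $p$ processes, each in charge of a subdomain of size $H$. A multiplicative two-level method alternates local solves with corrections
\[
x:=x+\theta N(b-A\bar x),\qquad N:=\widetilde R\tr(\widetilde RA\widetilde R\tr)^{-1}\widetilde R,
\]
where $\widetilde R$ restricts to a coarse space and $\theta>0$. In a synchronous solver, $\bar x=x$. In an asynchronous one, $\bar x$ is an earlier snapshot, and many local iterations may pass before the next coarse solution arrives. One must then decide whether the old solution should be applied again in the meantime.

The classical theory of asynchronous iterations rests on maximum-norm contraction \cite{CM,Baudet} or, for bounded delays, on energy descent with a step size that decreases with the delay bound \cite[Chapter 7]{BT}. The second approach gives convergence rates for space decomposition methods, including two-level ones \cite{TT}; see \cite{CarsonMa} for recent one-level rates. The asynchronous additive methods of \cite{WC,Glusa} use each coarse solution once. Gbikpi-Benissan and Magoul\`es \cite{GM} introduced the multiplicative method, together with a bound $\zeta$ on the number of identical corrections. With piecewise constant coarse functions, they found that $\zeta=1$ performs poorly, that unlimited reuse deteriorates under load imbalance, and that $\zeta=8$ then does better. Their convergence conditions do not involve $\zeta$, and their conclusion leaves its optimal value under imbalanced load as an open issue. We know of no later analysis of this parameter.

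We show that the right scale for $\zeta$ is $m:=H/h$. The setting is Poisson's problem on a cube, with the coarse space of the experiments in \cite{GM} and relaxed nonoverlapping local solves. Speeds may differ and interface data may be late, both within fixed bounds. Snapshots and corrections take place at steps common to all processes, and the coarse latency is unrestricted. For convergence with every $p$ and every such schedule, we prove that
\[
\theta\max(1,\zeta/m)\le\theta_0\ \text{ is sufficient},\qquad
\theta<4\ \text{ and }\ \theta\zeta/m\le3\ \text{ are necessary},
\]
where $\theta_0>0$ does not depend on $m$. Under the sufficient condition, and for latencies up to $D$, the worst convergence factor over $D$ steps is $1-\Theta(\theta\min(\zeta,D)/m)$. Reuse can therefore hide a coarse latency of order $m$ local iterations. It cannot gain more than a factor of order $m$ over single use.

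It is well known that piecewise constant coarse spaces correct smooth errors too weakly. This motivates overcorrection \cite{Blaheta,Braess} and smoothed aggregation \cite{VMB} in synchronous multigrid. Here a smooth error receives the fraction $1/m$ of the correction it needs, which suggests $\zeta\approx m$. The difficulty is that a piecewise constant error receives the full correction, and every correction creates such errors. The main part of the proof shows that they do not accumulate in the coarse residual, whatever the order of the local solves.

Section \ref{sec:bg} defines the problem and the iterative model. Section \ref{sec:theo} proves the convergence theorem and the lower bounds. Section \ref{sec:impl} discusses the common-step assumption and the experiments of \cite{GM}, and Section \ref{sec:concl} concludes.

\section{Computational background}
\label{sec:bg}

\subsection{Model problem}

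Let $d,m,q\ge2$ be integers. The grid $\Omega=\{1,\dots,qm\}^d$ is split into $p=q^d$ cubes of $m^d$ nodes. Vectors are extended by zero to $\mathbb Z^d$. We write $\nabla_az$ for the forward differences of $z$ on the edges of direction $a$, and $\nabla z$ for all of them. The matrix $A$ is the Dirichlet Laplacian, and
\[
\ip zw:=z\tr Aw=\sum_{\text{edges}}\nabla z\,\nabla w,\qquad \|z\|^2:=\ip zz.
\]
Orthogonality and self-adjointness refer to this product. The Euclidean norm is $\|\cdot\|_2$.

Let $R_s$ be the restriction to cube $s$, and set
\[
E_s:=R_s\tr R_s,\qquad M:=\sum_{s=1}^pR_s\tr(R_sAR_s\tr)^{-1}R_s,\qquad Q_s:=E_sMA.
\]
Thus $M$ is the block-Jacobi preconditioner, and $Q_s$ is the orthogonal projection onto the vectors supported in cube $s$. The rows of $\widetilde R$ are the indicators of the cubes, so $\Pi:=NA$ is the orthogonal projection onto the piecewise constant vectors.

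\subsection{Asynchronous iterations with repeated corrections}

The coarse cycle follows \cite[Algorithm 8]{GM}. Snapshots are taken at arbitrary steps $0=\tau_0<\tau_1<\cdots$, and $\tau_{j+1}-\tau_j$ is called a \emph{latency}. The solution computed from snapshot $j$ arrives at step $\tau_{j+1}-1$. It is applied until it is replaced or has served $\zeta$ times, where $\zeta$ is a positive integer. Its \emph{correction steps} are therefore
\[
K_j:=\{\tau_{j+1}-1+i\ :\ 0\le i<\min(\zeta,\tau_{j+2}-\tau_{j+1})\}.
\]
With a relaxation factor $\omega$ and sets $S_k$ of active processes, the iteration is
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
\chi^k&:=\begin{cases}x^k+\theta N(b-Ax^{\tau_j})&\text{if }k\in K_j\text{ for some }j,\\ x^k&\text{otherwise,}\end{cases}\\
x^{k+1}&:=\chi^k+\Delta^k,\qquad \Delta^k:=\omega\sum_{s\in S_k}E_sM\bigl(b-A(\chi^k-g^{k,s})\bigr).
\end{aligned}\right.
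\end{equation}
Here
\[
g^{k,s}:=\sum_{s'\text{ adjacent to }s}\ \sum_{i=\delta_{s,s'}(k)}^{k-1}E_{s'}\Delta^i
\]
collects the updates of its neighbors that process $s$ has not yet received.

We fix integers $B\ge1$ and $L\ge0$. A schedule is \emph{admissible} if every process is active at least once in any $B$ consecutive steps, and if $\max(0,k-L)\le\delta_{s,s'}(k)\le k$. Nothing is required of the latencies. Throughout, we assume
\begin{equation}\label{eq:omega}
0<\omega\le\frac1{2+4BL}.
\end{equation}
Without interface delays, this allows $\omega=1/2$ for every speed ratio $B$.

The \emph{balanced schedule of latency $D$} has $S_k=\{1,\dots,p\}$, $\delta_{s,s'}(k)=k$ and $\tau_j=jD$. It is admissible, and $D=1$ gives the synchronous method. It is also an execution of the algorithm of \cite{GM}, with local solvers $\omega(R_sAR_s\tr)^{-1}$ and a zero initial coarse solution. For other schedules, \eqref{eq:model} differs from that algorithm: snapshots and corrections follow a common step counter instead of the local ones, and corrections reach interface data at once. We return to this in Section \ref{sec:pace}.

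The error $e^k:=x^k-A^{-1}b$ satisfies
\begin{equation}\label{eq:error}
e^{k+1}=e^k-c^k+\Delta^k,\qquad E_s\Delta^k=-\omega Q_s(e^k-c^k-g^{k,s})\quad(s\in S_k),
\end{equation}
where $c^k:=\theta\Pi e^{\tau_j}$ for $k\in K_j$, and $c^k:=0$ at the other steps.

\section{Theoretical results}
\label{sec:theo}

\subsection{Preliminaries}

We write $X\lesssim Y$ for $X\le CY$. Unless stated otherwise, constants depend only on $d$, $B$, $L$ and $\omega$. Let $\|z\|_s^2$ be the sum of $(\nabla z)^2$ over the edges with an endpoint in cube $s$. Define a block norm and a residual norm by
\[
\|z\|_*^2:=\sum_s\|E_sz\|^2=z\tr M^{-1}z,\qquad r(z)^2:=\sum_s\|Q_sz\|^2=\ip{MAz}z.
\]
We have $\|z\|_s^2=\|Q_sz\|^2+\|(I-Q_s)z\|_s^2$. Since an edge meets at most two cubes,
\begin{equation}\label{eq:basic}
|\ip zw|\le r(z)\|w\|_*,\qquad \|z\|^2\le2\|z\|_*^2,\qquad r(z)^2\le\sum_s\|z\|_s^2\le2\|z\|^2.
\end{equation}

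A \emph{face} $F$ is the set of $m^{d-1}$ edges crossing one side of a cube, possibly on the boundary of $\Omega$. Its normalized flux is
\[
J_F(z):=m^{(1-d)/2}\sum_F\nabla z,\qquad Jz:=(J_F(z))_F.
\]
For piecewise constant $u$, we have $\ip zu=(Jz)\tr Ju$ and $\|u\|=\|Ju\|_2$. Hence
\begin{equation}\label{eq:PiJ}
\|\Pi z\|\le\|Jz\|_2\le\|z\|.
\end{equation}
We also use the elementary trace inequality: for an interval $I$ of $\ell$ integers and $x\in I$,
\begin{equation}\label{eq:trace}
v(x)^2\le\frac2\ell\sum_Iv^2+2\ell\sum_{\text{edges in }I}(\nabla v)^2.
\end{equation}
The first lemma is the standard stable decomposition for aggregation (see \cite{TW}).

\begin{lemma}\label{lem:stable}
Let $u$ be the piecewise constant vector of the means of $z$ over the cubes. Then $\|u\|^2\le m\|z\|^2$ and $\|z-u\|_*^2\lesssim m\|z\|^2$. Consequently,
\[
\|z\|^2\lesssim m\bigl(\|\Pi z\|^2+r(z)^2\bigr).
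\]
\end{lemma}
\begin{proof}
A jump of $u$ is the mean, over a cube, of a sum of $m$ consecutive differences of $z$. By the Cauchy--Schwarz inequality, the squared jumps add up to at most $m^{2-d}\|z\|^2$. This gives the first bound. Next, $\|E_s(z-u)\|^2$ is the energy of $z$ inside the cube plus the sums of $(z-u)^2$ over its $2d$ outer layers. The second bound thus follows from \eqref{eq:trace} with $\ell=m$ and Poincar\'e's inequality. For the last one, write $\|z\|^2=\ip{\Pi z}u+\ip z{z-u}$ and use \eqref{eq:basic}.
\end{proof}

\subsection{Interface estimates}

A vector with a small residual has only a fraction $O(1/m)$ of its energy on the faces.

\begin{lemma}\label{lem:faces}
For every $z$,
\[
\|\Pi z\|^2\le\sum_{\text{face edges}}(\nabla z)^2\lesssim r(z)^2+\frac{\|z\|^2}m.
\]
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq:PiJ} and the Cauchy--Schwarz inequality. Write $A=\sum_aA_a$, where $A_a$ is the one-dimensional Laplacian in direction $a$. Let $G_az$ be the restriction of $\nabla_az$ to the face edges. Let $C_a$ be the multiplication by the indicator of the nodes with $x_a\equiv0$ or $1\pmod m$. Applying \eqref{eq:trace} on intervals of length $\lceil\ell\rceil$, we get, for real $\ell\in[1/3,m]$,
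\begin{equation}\label{eq:trace2}
\|C_av\|_2^2\lesssim\ell^{-1}\|v\|_2^2+\ell\|\nabla_av\|_2^2,\qquad
\|G_av\|_2^2\lesssim\ell^{-1}\|\nabla_av\|_2^2+\ell\|A_av\|_2^2.
\end{equation}
With $\mu:=m^{-2}$, we claim that, for all directions $a$ and $a'$,
\begin{equation}\label{eq:layer}
\|G_a(A+\mu)^{-1}C_{a'}\|_2\lesssim1.
\end{equation}

Suppose first that $a\ne a'$. For $i\ge0$, let $\kappa_i:=2^i/m$ and let $P_{a,i}$ be the spectral projector of $A_a+\mu$ for $[\kappa_i^2,4\kappa_i^2)$. It vanishes if $\kappa_i>3$. By \eqref{eq:trace2}, $\|G_aP_{a,i}\|_2\lesssim\kappa_i^{3/2}$ and $\|P_{a',j}C_{a'}\|_2\lesssim\kappa_j^{1/2}$. Operators acting on different coordinates commute, so
\[
\bigl|v\tr G_aP_{a,i}(A+\mu)^{-1}P_{a',j}C_{a'}f\bigr|
\lesssim\frac{\kappa_i^{3/2}\kappa_j^{1/2}}{\max(\kappa_i,\kappa_j)^2}\,\|P_{a',j}v\|_2\,\|P_{a,i}f\|_2.
\]
The fraction is at most $2^{-|i-j|/2}$. Summing over $i$ and $j$ proves \eqref{eq:layer} in this case.

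If $a=a'$, diagonalize in the other directions. This leaves one-dimensional problems $(A_a+\mu')v=C_af$ with $\mu'\ge\mu$. The case $\mu'\ge1$ is immediate. Otherwise, let $\ell:=\mu'^{-1/2}$ and $\mathcal E:=\|\nabla v\|_2^2+\mu'\|v\|_2^2$. Then $\mathcal E=f\tr C_av\lesssim\|f\|_2(\ell\mathcal E)^{1/2}$, so $\mathcal E\lesssim\ell\|f\|_2^2$. Put each face edge in a window of $\lceil\ell\rceil$ consecutive edges. Over this window, $\nabla v$ varies by at most the sum of $|C_af|+\mu'|v|$ over its inner nodes, and $C_af$ is nonzero at no more than two of them. The windows have bounded overlap, whence
\[
\|G_av\|_2^2\lesssim\ell^{-1}\|\nabla v\|_2^2+\|f\|_2^2+\mu'^2\ell\|v\|_2^2=\|f\|_2^2+\mathcal E/\ell\lesssim\|f\|_2^2.
\]
This proves \eqref{eq:layer}.

Now let $z_0:=(A+\sum_aC_a)^{-1}Az$. We have
\[
\|z_0\|_*^2\le\|z_0\|^2+\sum_a\|C_az_0\|_2^2=\ip z{z_0}\le r(z)\|z_0\|_*,
\]
so $\|z_0\|$ and all $\|C_az_0\|_2$ are at most $r(z)$. Decompose
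\[
z=(A+\mu)^{-1}Az_0+\sum_{a'}(A+\mu)^{-1}C_{a'}z_0+v,\qquad v:=\mu(A+\mu)^{-1}z,
\]
and apply $G_a$. The first term contributes at most $\|z_0\|\le r(z)$. The second contributes $O(r(z))$ by \eqref{eq:layer}. Finally, $\|v\|\le\|z\|$ and $\|A_av\|_2\le\|Av\|_2\le\|z\|/m$, so \eqref{eq:trace2} with $\ell=m$ gives $\|G_av\|_2^2\lesssim\|z\|^2/m$.
\end{proof}

For a face $F$ of cube $s$, consider the flux that would remain after an exact local solve,
\[
\sigma_{F,s}(z):=J_F\bigl((I-Q_s)z\bigr),\qquad\sigma(z):=(\sigma_{F,s}(z))_{F,s}.
\]
It is less sensitive to the residual than $J_F(z)$. The proof uses a truncated version of the face cutoff functions of substructuring theory \cite[Chapter 4]{TW}.

\begin{lemma}\label{lem:sigma}
For every $z$ and every integer $\ell\in[1,m]$,
\[
m\,\sigma_{F,s}(z)^2\lesssim(\log m)\|z\|_s^2,\qquad
m\|\sigma(z)\|_2^2\lesssim\Bigl(1+\log\frac m\ell\Bigr)\|z\|^2+\ell\,r(z)^2.
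\]
\end{lemma}
\begin{proof}
Choose coordinates in which the cube is $\{1,\dots,m\}^d$ and $F$ joins $x_1=0$ to $x_1=1$. On the cube and its neighboring nodes, set
\[
t(x):=\min_{a\ge2}\min(x_a,m+1-x_a),\qquad\psi(x):=\frac{\max(t(x)-x_1,0)}{\max(t(x),\ell)}.
\]
Outside the cube, $\psi$ vanishes except on $x_1=0$, where it equals $\min(1,t/\ell)$. Along an edge at a node $x$ of the cube, $\psi$ changes by $O(1/\max(t(x),\ell))$, and only if $x_1\le t(x)+1$. There are $O(tm^{d-2})$ such nodes with $t(x)=t$. Therefore $\|\psi\|_s^2\lesssim m^{d-2}(1+\log(m/\ell))$.

Let $v:=(I-Q_s)z$. Since $Av=0$ in the cube, summation by parts gives
\[
\Bigl|\sum_F\min(1,t/\ell)\nabla v\Bigr|\le\|\psi\|_s\|v\|_s\le\|\psi\|_s\|z\|_s.
\]
Only $O((\ell-1)m^{d-2})$ edges of $F$ have $t<\ell$. Hence
\[
m\,\sigma_{F,s}(z)^2\lesssim\Bigl(1+\log\frac m\ell\Bigr)\|z\|_s^2+(\ell-1)\sum_F(\nabla z-\nabla Q_sz)^2.
\]
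Taking $\ell=1$ gives the first bound. Summing over $(F,s)$ and using Lemma \ref{lem:faces} gives the second.
\end{proof}

\subsection{Staleness of a coarse solution}

Consider an admissible schedule. For $k<0$, put $e^k:=e^0$ and $c^k:=\Delta^k:=0$. Define
\[
\alpha_k:=\|\Delta^k\|_*,\quad\beta_k:=\|c^k\|,\quad V_k:=\sum_{i=1}^L(L+1-i)\alpha_{k-i}^2,\quad r_k^2:=r(e^k)^2+V_k.
\]
The term $V_k$ accounts for updates in transit, as is usual with bounded delays \cite{BT}. On each face of cube $s$, $g^{k,s}$ is a sum of at most $L$ updates of the cube on the other side. Thus
\begin{equation}\label{eq:g}
\sum_s\|g^{k,s}\|_s^2\le L\sum_{i=1}^L\alpha_{k-i}^2.
\end{equation}
By \eqref{eq:error} and \eqref{eq:g},
\[
2\ip{e^k-c^k}{\Delta^k}=-\frac2\omega\alpha_k^2+2\sum_s\ip{g^{k,s}}{E_s\Delta^k}
\le\Bigl(L-\frac2\omega\Bigr)\alpha_k^2+\sum_{i=1}^L\alpha_{k-i}^2.
\]
Since $V_{k+1}-V_k=L\alpha_k^2-\sum_{i=1}^L\alpha_{k-i}^2$ and $1/\omega\ge2+L$, we obtain
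\begin{equation}\label{eq:diss}
2\ip{e^k-c^k}{\Delta^k}+\|\Delta^k\|^2+V_{k+1}-V_k\le-2\alpha_k^2.
\end{equation}
We also have
\begin{equation}\label{eq:res}
\alpha_k+r_{k+1}\lesssim r_k+\beta_k\quad(k\in\mathbb Z),\qquad
r_k^2\lesssim\sum_{i=k-B-L}^{k-1}(\alpha_i^2+\beta_i^2)\quad(k\ge B).
\end{equation}
The first bound follows from \eqref{eq:error}, \eqref{eq:basic} and \eqref{eq:g}. For the second, each $s$ belongs to some $S_i$ with $k-B\le i<k$, and then $Q_se^k=-E_s\Delta^i/\omega+Q_s(e^k-e^i+c^i+g^{i,s})$.

The next lemma compares the iterates with one of small residual, in the spirit of Sakai's argument for quasi-periodic products of projections \cite{Sakai}.

\begin{lemma}\label{lem:energy}
Let $i\le j$ and $\Gamma:=\sum_{k=i}^{j-1}\beta_k^2+m^{-1}\bigl(\sum_{k=i}^{j-1}\beta_k\bigr)^2$. Then
\begin{align}
\max_{i\le k,l\le j}\|e^k-e^l\|^2&\lesssim\sum_{k=i}^jr_k^2+\Gamma,\label{eq:osc}\\
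\sum_{k=i}^jr_k^2&\lesssim(j-i+1)r_i^2+\Gamma.\label{eq:cacc}
\end{align}
\end{lemma}
\begin{proof}
Since $c^k$ is piecewise constant, Lemma \ref{lem:faces} gives
\begin{equation}\label{eq:force}
|\ip z{c^k}|\lesssim\beta_k\bigl(r(z)+\|z\|/\sqrt m\bigr).
\end{equation}
Let $l$ minimize $r_k$ over $[i,j]$, and put $z^k:=e^k-e^l$ and $Y:=\max_{i\le k\le j}\|z^k\|$. Then $r(z^k)\le2r_k$. By \eqref{eq:basic}, \eqref{eq:res} and \eqref{eq:force},
\[
\bigl|\|z^{k+1}\|^2-\|z^k\|^2\bigr|\lesssim r_k^2+\beta_k^2+\beta_kY/\sqrt m.
\]
Summing from $l$ in either direction and applying Young's inequality proves \eqref{eq:osc}.

For \eqref{eq:cacc}, we may assume $i\ge0$, because $r_k=r_0$ for $k<0$. Define $z^k$ and $Y$ as above, now with $l=i$. By \eqref{eq:diss} and $2|\ip{e^i}{\Delta^k}|\le r_i^2+\alpha_k^2$,
\[
\|z^{k+1}\|^2+V_{k+1}+\alpha_k^2\le\|z^k\|^2+V_k+r_i^2+\beta_k^2+2|\ip{z^k}{c^k}|.
\]
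Moreover, \eqref{eq:res} implies $\sum_{k=i}^jr_k^2\lesssim r_i^2+\sum_{k=i}^{j-1}(\alpha_k^2+\beta_k^2)$: use its first bound for the first $B+L$ terms and its second bound for the others. Summation and \eqref{eq:force} now give
\[
Y^2+\sum_{k=i}^jr_k^2\lesssim(j-i+1)r_i^2+\sum_{k=i}^{j-1}\beta_k\bigl(\beta_k+r_k+r_i+Y/\sqrt m\bigr).
\]
Young's inequality absorbs the terms in $r_k$ and $Y$ into the left-hand side.
\end{proof}

We can now bound the difference between a stale and a fresh coarse solution. The factor $1/m$ below is what permits $m$ corrections per snapshot.

\begin{lemma}\label{lem:stale}
Let $0\le i\le j$. Suppose that $I:=[i-2m,j]$ contains at most $\nu$ correction steps, and let $\beta:=\max_{k\in I}\beta_k$. Then
\[
\|\Pi(e^j-e^i)\|^2\lesssim\Lambda^2,\qquad\Lambda^2:=\frac1m\sum_{k\in I}r_k^2+\Bigl(1+\frac\nu m\Bigr)^2\beta^2.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the residual does not concentrate in time.} We use Widman's hole-filling device \cite{Widman}. Fix $t\in[i-m,j]$ and, for $1\le\ell\le m$, let
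\[
\Phi(\ell):=\sum_{t-\ell<k\le t}(r_k^2+\beta^2),\qquad\text{so that }\Phi(m)\le m\Lambda^2.
\]
If $2\ell\le m$, let $l$ minimize $r_k$ over $(t-2\ell,t-\ell]$. Then \eqref{eq:cacc} on $[l,t]$ gives
\[
\Phi(\ell)\le C\ell(r_l^2+\beta^2)\le C\bigl(\Phi(2\ell)-\Phi(\ell)\bigr).
\]
Thus $\Phi(\ell)\le\frac C{1+C}\Phi(2\ell)$. By iteration, there is a constant $\epsilon>0$ such that
\begin{equation}\label{eq:hole}
\Phi(\ell)\lesssim(\ell/m)^\epsilon\,m\Lambda^2\qquad(1\le\ell\le m).
\end{equation}

\emph{Step 2: $\sigma(e^t)$ varies little.} For each power of two $\ell\le m$, let $t_\ell$ minimize $r_k$ over $(t-\ell,t]$. Then $t_1=t$ and $\ell r_{t_\ell}^2\le\Phi(\ell)$. For $\ell\ge2$, this and \eqref{eq:osc} show that $z:=e^{t_{\ell/2}}-e^{t_\ell}$ satisfies $\|z\|^2+\ell\,r(z)^2\lesssim\Phi(\ell)$. By Lemma \ref{lem:sigma} and \eqref{eq:hole},
\[
\|\sigma(z)\|_2\lesssim\bigl(1+\log(m/\ell)\bigr)^{1/2}(\ell/m)^{\epsilon/2}\Lambda.
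\]
These bounds sum to $O(\Lambda)$. Writing $t^*$ for $t_\ell$ at the largest $\ell$, we therefore have $\|\sigma(e^t-e^{t^*})\|_2\lesssim\Lambda$ and $r_{t^*}^2\le2\Lambda^2$. Any two iterates in $I$ are at distance $O(\sqrt m\,\Lambda)$ by \eqref{eq:osc}. So Lemma \ref{lem:sigma} with $\ell=m$ bounds by $O(\Lambda)$ the change of $\sigma$ between any two steps of the form $t^*$. Altogether,
\begin{equation}\label{eq:slow}
\|\sigma(e^t-e^{t'})\|_2\lesssim\Lambda\qquad(t,t'\in[i-m,j]).
\end{equation}
For the same $t$, Lemma \ref{lem:sigma}, \eqref{eq:g} and \eqref{eq:hole} also give
\begin{equation}\label{eq:slowg}
\sum_{F,s}\sigma_{F,s}(g^{t,s})^2\lesssim\frac{\log m}m\,\Phi(1)\lesssim m^{-\epsilon}(\log m)\Lambda^2\lesssim\Lambda^2.
\end{equation}

\emph{Step 3: the rest of the flux is damped geometrically.} Choose $o\in(i-m,i]$ with $r_o\le\Lambda$. We may take $o\ge0$, since $r_k=r_0$ for $k<0$. Put
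\[
U^k:=J(e^k-e^o),\qquad f^k_{F,s}:=J_F(E_s\Delta^k),\qquad\hat g^k_{F,s}:=J_F(g^{k,s}).
\]
For $o\le k<j$ and $s\in S_k$, \eqref{eq:error} yields
\begin{equation}\label{eq:f}
\begin{aligned}
f^k_{F,s}&=-\omega\bigl(U^k_F-\hat g^k_{F,s}+\phi^k_{F,s}\bigr),\\
\phi^k_{F,s}&:=J_F\bigl(Q_s(e^o-c^k)\bigr)-\sigma_{F,s}(e^k-e^o-g^{k,s}).
\end{aligned}
\end{equation}
By \eqref{eq:slow} and \eqref{eq:slowg}, $\|\phi^k\|_2\lesssim r_o+\beta+\Lambda\lesssim\Lambda$. Let $n_F^k\in\{0,1,2\}$ be the number of active cubes having the face $F$. Summing over these cubes,
\begin{equation}\label{eq:U}
U_F^{k+1}=(1-\omega n_F^k)U_F^k+\omega\sum_s\bigl(\hat g^k_{F,s}-\phi^k_{F,s}\bigr)-J_F(c^k).
\end{equation}
Let $U^*:=\max_{o\le k\le j}\|U^k\|_2$ and $f^*:=\max_{o-L\le k<j}\|f^k\|_2$, an empty maximum being $0$. Then $\|\hat g^k\|_2\le Lf^*$ for $o\le k<j$. The factors $1-\omega n_F^k$ lie in $[0,1]$, and any $B$ consecutive ones have a product at most $1-\omega$. As $U^o=0$ and $\sum_{l\ge0}(1-\omega)^{\lfloor l/B\rfloor}=B/\omega$, \eqref{eq:U} gives
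\[
U^*\le\sqrt2\,BLf^*+C\Lambda.
\]
For $o-L\le k<o$, we have $\|f^k\|_2\le\alpha_k\le r_o\le\Lambda$. Together with \eqref{eq:f}, this gives
\[
f^*\le\omega\bigl(\sqrt2\,U^*+Lf^*\bigr)+C\Lambda\le3\omega BLf^*+C'\Lambda.
\]
By \eqref{eq:omega}, $3\omega BL\le3/4$. Hence $f^*\lesssim\Lambda$ and $U^*\lesssim\Lambda$. Finally, $\|\Pi(e^j-e^i)\|\le\|U^j-U^i\|_2\le2U^*$ by \eqref{eq:PiJ}.
\end{proof}

\subsection{Convergence with repeated corrections}

Let $n(k)$ be the number of correction steps before step $k$, repetitions included.

\begin{theorem}\label{theo:conv}
Assume \eqref{eq:omega}. There are $\theta_0,c\in(0,1]$, depending only on $d$, $B$, $L$ and $\omega$, such that, if
\begin{equation}\label{eq:safe}
\theta\max(1,\zeta/m)\le\theta_0,
\end{equation}
then the iteration \eqref{eq:model} satisfies, for every admissible schedule and every $k\ge0$,
\[
\|e^k\|^2\le(2m+1)\Bigl(1+\frac{c\,\theta}m\Bigr)^{-n(k)}\|e^0\|^2.
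\]
\end{theorem}
\begin{proof}
Let $Z:=4\max(m,\zeta)$ and $\vartheta:=\theta Z/m$. Taking $\theta_0\le1/4$, we have $\theta\le\vartheta\le4\theta_0\le1$. Let $k_1<k_2<\cdots$ be the correction steps, and let $t_\nu$ be the snapshot step used at $k_\nu$. If $k_\nu\in K_j$, the correction steps in $[t_\nu,k_\nu]$ belong to $K_{j-1}\cup K_j$. So $[t_\nu-2m,k_\nu]$ contains at most $2\zeta+2m\le Z$ of them. With $\nu^-:=\max(1,\nu-Z+1)$, the correction steps in
\[
I_\nu:=[t_{\nu^-}-2m,\,k_\nu]
\]
therefore have their indices in $(\nu-2Z,\nu]$. Define
\[
\pi_\nu:=\|\Pi e^{k_\nu}\|,\qquad X_\nu:=\max_{\nu^-\le\mu\le\nu}\|\Pi(e^{k_\nu}-e^{t_\mu})\|,\qquad Y_\nu:=\max_{\nu^-\le\mu\le\nu}\|\Pi e^{t_\mu}\|,
\]
and $Y_\nu:=0$ for $\nu\le0$. Then $Y_\nu\le\pi_\nu+X_\nu$, and $\beta_k\le\theta\max(Y_\nu,Y_{\nu-Z})$ on $I_\nu$. Lemma \ref{lem:stale} gives
\begin{equation}\label{eq:X}
X_\nu^2\lesssim\frac1m\sum_{k\in I_\nu}r_k^2+\vartheta^2\bigl(Y_\nu^2+Y_{\nu-Z}^2\bigr).
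\end{equation}

Let $\eta:=c\theta/m$ and $w_k:=(1+\eta)^{n(k)}$, with $c\le1$ to be chosen. Fix a final step $\bar k$, and set
\[
\mathsf A:=\sum_{0\le k<\bar k}w_k\alpha_k^2,\quad
\mathsf R:=\sum_{0\le k<\bar k}w_kr_k^2,\quad
(\mathsf P,\mathsf X,\mathsf Y):=\sum_{k_\nu<\bar k}w_{k_\nu}(\pi_\nu^2,X_\nu^2,Y_\nu^2).
\]
If $k\in I_\nu$, then $\nu-2Z\le n(k)<\nu$. Each $k$ thus lies in at most $2Z$ intervals $I_\nu$, and for these $w_{k_\nu}\lesssim w_k$, because $\eta Z\le1$. Likewise, $w_{k_\nu}\lesssim w_{k_{\nu-Z}}$ for $\nu>Z$. From \eqref{eq:X} and \eqref{eq:res}, we get
\[
\mathsf X\lesssim\frac Zm(\mathsf R+mr_0^2)+\vartheta^2\mathsf Y,\qquad
\mathsf R\lesssim r_0^2+\mathsf A+\theta^2\mathsf Y,\qquad
\mathsf Y\le2\mathsf P+2\mathsf X,
\]
where $mr_0^2$ accounts for the steps $-2m\le k<0$. With $\mathsf S:=\mathsf A+\theta\mathsf P+mr_0^2$, it follows that $\theta\mathsf X\lesssim\vartheta(\mathsf S+\theta\mathsf X)$. For $\theta_0$ small enough, therefore,
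\begin{equation}\label{eq:absorb}
\theta\mathsf X\lesssim\vartheta\mathsf S,\qquad\mathsf R\lesssim\mathsf S.
\end{equation}

Consider now $\mathcal E_k:=\|e^k\|^2+V_k$. For any $e$ and any piecewise constant $y$,
\[
\|e-\theta y\|^2=\|e\|^2-\theta\|\Pi e\|^2-\theta(1-\theta)\|y\|^2+\theta\|\Pi e-y\|^2.
\]
By \eqref{eq:diss}, $\mathcal E_{k+1}-\mathcal E_k$ is thus at most $-2\alpha_k^2+\theta(X_\nu^2-\pi_\nu^2)$ if $k=k_\nu$, and at most $-2\alpha_k^2$ at the other steps. Multiply by $w_{k+1}\in[w_k,2w_k]$ and sum by parts:
\[
w_{\bar k}\mathcal E_{\bar k}+\mathsf A+\theta\mathsf P\le\|e^0\|^2+2\theta\mathsf X+\eta\sum_{k_\nu<\bar k}w_{k_\nu}\mathcal E_{k_\nu}.
\]
By Lemma \ref{lem:stable}, the last term is $O(c\theta(\mathsf P+\mathsf R))$. By \eqref{eq:absorb}, the right-hand side is then at most $\|e^0\|^2+C(\vartheta+c)\mathsf S$. Choosing $C(4\theta_0+c)\le1$ leaves
\[
w_{\bar k}\mathcal E_{\bar k}\le\|e^0\|^2+mr_0^2\le(2m+1)\|e^0\|^2.\qedhere
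\]
\end{proof}

\subsection{Lower bounds}

All lower bounds use balanced schedules, so they also apply to the algorithm of \cite{GM} with these local solvers. Let $T:=I-\omega MA$. Color the cubes as a checkerboard. Changing signs on one color transforms $A$ into $2M^{-1}-A$, which is therefore positive definite. As $\omega\le1/2$, the self-adjoint matrix $T$ has its spectrum in $(0,1)$.

For latency $D$, let $\bar\zeta:=\min(\zeta,D)$, $y^j:=\Pi e^{jD}$ and $y^{-1}:=0$. Then \eqref{eq:error} gives
\begin{equation}\label{eq:cycle}
e^{(j+1)D}=T^De^{jD}-\theta Ty^j-\theta W'y^{j-1},\qquad W':=\sum_{i=1}^{\bar\zeta-1}T^{D+1-i}.
\end{equation}
With $W:=T^{D+1}+W'$ and $\widetilde T:=\Pi T\Pi$, the pair $(e^{jD}+\theta Ty^{j-1},y^{j-1})$ evolves by the map
\[
\mathcal G_D(u,y):=\bigl(T^Du-\theta Wy,\ \Pi u-\theta\widetilde Ty\bigr),\qquad y\in\operatorname{range}\Pi.
\]
Let $\rho_D$ be its spectral radius. A left eigenvector vanishing on all initial pairs $(u,0)$ would vanish on all $(T^Du,\Pi u)$, and hence everywhere. So some initial guess satisfies
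\begin{equation}\label{eq:excite}
\limsup_{j\to\infty}\|e^{jD}\|^{1/j}\ge\rho_D.
\end{equation}
In particular, $\rho_D>1$ implies divergence. The first bound shows that the gain per correction in Theorem \ref{theo:conv} has the right order, and that a large $\theta$ cannot replace reuse.

\begin{theorem}\label{theo:rate}
For all $\theta>0$ and $\zeta,D\ge1$,
\[
1-\rho_D\lesssim\frac{\theta\min(\zeta,D)}m+\frac D{mq^2}.
\]
Moreover, if $\min(\zeta,D)=1$ and $\theta\|\widetilde T\|\ge2$, then $\rho_D>1$. The last inequality on $\theta$ holds whenever $\theta\ge4$.
\end{theorem}
\begin{proof}
Let $\lambda$ be the largest eigenvalue of $T$, with a unit eigenvector $w$. The vector $v(x)=\prod_a\sin(\pi x_a/(qm+1))$ has $\|v\|^2\lesssim(qm)^{-2}\|v\|_2^2$. It also has $\|v\|_*^2\gtrsim\|v\|_2^2/m$, as one sees from the layers $x_1\equiv0\pmod m$. Hence, using Lemma \ref{lem:faces} for the last bound,
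\begin{equation}\label{eq:ground}
\frac{1-\lambda}\omega=r(w)^2=\min_{v\ne0}\frac{\|v\|^2}{\|v\|_*^2}\lesssim\frac1{mq^2},\qquad\|\Pi w\|^2\lesssim\frac1m.
\end{equation}
If $z\ne0$ and $e\ne0$ satisfy
\begin{equation}\label{eq:pencil}
(z-T^D)e+\theta(T+W'/z)\Pi e=0,
\end{equation}
then $(e+\theta T\Pi e/z,\Pi e/z)$ is an eigenvector of $\mathcal G_D$ for $z$. For $z>0$, \eqref{eq:pencil} says that $e$ is in the kernel of the self-adjoint matrix
\[
\mathcal S(z):=(T+W'/z)^{-1}(z-T^D)+\theta\Pi.
\]
Clearly $\mathcal S(1)$ is positive definite. Let $z_0:=\lambda^D-2\theta\bar\zeta\|\Pi w\|^2$. If $z_0\ge1/2$, the spectrum of $T+W'/z_0$ lies in $(0,2\bar\zeta]$, so $\ip{\mathcal S(z_0)w}w\le0$. Then $\mathcal S(z)$ is singular for some $z\in[z_0,1)$, and $\rho_D\ge z_0$. Whether or not $z_0\ge1/2$, we get $1-\rho_D\le2(1-z_0)$. Now \eqref{eq:ground} gives the first claim.

If $\bar\zeta=1$, then $W'=0$, and \eqref{eq:pencil} is the eigenvalue problem of $T^D-\theta T\Pi$. This matrix is similar to $T^D-\theta T^{1/2}\Pi T^{1/2}$, whose least eigenvalue is less than $1-\theta\|\widetilde T\|$. This gives the second claim. Finally, the indicator $\mathbf 1$ of $\Omega$ has all its energy on boundary edges, each of which meets one cube. So $r(\mathbf 1)\le\|\mathbf 1\|$ and $\|\widetilde T\|\ge\ip{T\mathbf 1}{\mathbf 1}/\|\mathbf 1\|^2\ge1-\omega\ge1/2$.
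\end{proof}

To limit $\zeta$, we need the precise action of the coarse space on smooth errors.

\begin{lemma}\label{lem:smooth}
There is $\gamma=\gamma(d,m,\omega)\in[0,1]$, with $|\gamma-(1-2\omega)|^2\lesssim(\log m)/m$, that has the following property. If $m$ is fixed, $q\to\infty$, and $w=w(q)$ satisfies $\|w\|=1$ and $r(w)\to0$, then
\[
m\|\Pi w\|^2\to1,\qquad\|(\widetilde T-\gamma)\Pi w\|\to0.
\]
\end{lemma}
\begin{proof}
We have $\|Aw\|_2^2\le4d\,r(w)^2\to0$. All second differences of $w$ then tend to $0$ in $\ell^2(\mathbb Z^d)$. Indeed, $\|\nabla_a\nabla_{a'}w\|_2^2=(A_aw)\tr A_{a'}w\le\|Aw\|_2^2$ for $a\ne a'$. Up to sign, the entries of $\nabla_a\nabla_aw$ are those of $A_aw$ and those of $\nabla_aw$ on the boundary edges. By \eqref{eq:trace}, the latter have squared norm $O(1/\ell+\ell\|Aw\|_2^2)$ for every $\ell\le qm$, so they also tend to $0$. Consequently, $\nabla_aw$ differs from each fixed translate of itself by $o(1)$ in $\ell^2$.

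Let $u$ be the vector of the means of $w$ over the cubes. Its jump across a face of direction $a$ is $m$ times a weighted mean of nearby values of $\nabla_aw$. Hence $\|J(u-mw)\|_2\to0$, and \eqref{eq:PiJ} gives $\|u-m\Pi w\|\to0$. By \eqref{eq:basic} and Lemma \ref{lem:stable},
\[
m\|\Pi w\|^2=\ip wu+o(1)=1-\ip w{w-u}+o(1)\to1.
\]

Up to $o(1)$ in $\ell^2$, the flux $Ju$ vanishes on the boundary faces and takes equal values on opposite faces of each cube. On cube $s$, the vector $Au$ depends only on the jumps of $u$. So the $2d$ fluxes of $Q_su$ are obtained from the $2d$ fluxes of $u$ by a matrix independent of $s$ and $q$. Suppose that the fluxes of $u$ are $1$ on the two faces of direction $a$ and $0$ on the others. Then $Q_su$ is odd under the reflection of the cube in direction $a$. Its fluxes therefore have a common value $\kappa$ on these two faces and vanish on the others. By symmetry, $\kappa$ does not depend on $a$. Also, $1-\kappa=\sigma_{F,s}(u)$ and $\|u\|_s^2=2$ for these data, so $(1-\kappa)^2\lesssim(\log m)/m$ by Lemma \ref{lem:sigma}.

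Return to the means of $w$, and put $\gamma:=1-2\omega\kappa$. Each interior face belongs to two cubes, so $\|J(Tu-\gamma u)\|_2\to0$. By \eqref{eq:PiJ}, this proves the second limit. Such vectors $w$ exist by \eqref{eq:ground}, and the spectrum of $\widetilde T$ lies in $[0,1]$. Hence $\gamma\in[0,1]$.
\end{proof}

\begin{theorem}\label{theo:div}
Fix $m$, $\theta$ and $\zeta$ with
\[
\theta\zeta>\min(3,\,1+\theta\gamma)\,m.
\]
Then, for every sufficiently large $q$, there is a latency $D$ with $\rho_D>1$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:smooth} and \eqref{eq:ground} give $\|\widetilde T\|\ge\gamma-o(1)$. If $\theta\gamma>2$, then $\rho_1>1$ for large $q$ by Theorem \ref{theo:rate}. Assume therefore $\theta\gamma\le2$, so that $\theta\zeta/m-\theta\gamma>1$. Consider
\begin{equation}\label{eq:poly}
\varphi_\xi(z):=(z-\xi)(z+\theta\gamma)+\xi\,\theta\zeta/m.
\end{equation}
There is $\xi_0\in(0,1)$ such that, for $\xi\in[\xi_0,1]$, the product of the roots exceeds $1$. Their sum $\xi-\theta\gamma$ lies in $[-2,2]$. So $\varphi_\xi$ has a root in $\mathcal U:=\{z:\operatorname{Im}z>0,\ |z|>1\}$.

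Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T$, with orthonormal eigenvectors $w_i$. The spectrum of $M$ does not depend on $q$. By the min--max principle and the explicit spectrum of $A$, $1-\lambda_i=\omega r(w_i)^2$ is of order $i^{2/d}/q^2$, with constants that may depend on $m$. Take $D:=\lceil tq^2\rceil$, with $t>0$ so small that $\lambda_1^D\ge\xi_0$ for large $q$. Then, for some $c'>0$ and all large $q$,
\begin{equation}\label{eq:tail}
\lambda_i^D\le\exp(-c'i^{2/d}),\qquad\|Ww_i\|\le\zeta\lambda_i^{D/2}\qquad\text{for all }i.
\end{equation}

Suppose that $\rho_D\le1$ for infinitely many $q$. Along a subsequence, $\lambda_i^D\to\xi_i$ for every $i$, and then $\|Ww_i\|\to\zeta\xi_i$. For $z\in\mathcal U$, define
\[
\mathcal F_q(z):=z-T^D+\theta W^{1/2}\Pi(z+\theta\widetilde T)^{-1}\Pi W^{1/2}.
\]
This matrix is invertible. Indeed, a nonzero $f$ in its kernel would give the eigenvector $(u,(z+\theta\widetilde T)^{-1}\Pi u)$ of $\mathcal G_D$, with $u=W^{1/2}f$ and eigenvalue $z$.

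Write $\mathcal F_q(z)$ in the basis $(w_i)$, and extend it to $\ell^2(\mathbb N)$ as multiplication by $z$ on the remaining coordinates. Apply Lemma \ref{lem:smooth} to $w_i$ and to $(w_i+w_j)/\sqrt2$. It shows that the vectors $\sqrt m\,\Pi w_i$ are asymptotically orthonormal, and are approximate eigenvectors of $\widetilde T$ for $\gamma$. Each entry of $\mathcal F_q(z)$ therefore converges to that of
\[
\mathcal F_\infty(z):=\operatorname{diag}_i\frac{\varphi_{\xi_i}(z)}{z+\theta\gamma}.
\]
By \eqref{eq:tail} and $\|(z+\theta\widetilde T)^{-1}\|\le1/\operatorname{Im}z$, the convergence holds in operator norm, locally uniformly in $\mathcal U$.

Let $z_0\in\mathcal U$ be the root of $\varphi_{\xi_1}$. The diagonal entries of $\mathcal F_\infty(z)$ tend to $z$ as $i\to\infty$. So $\mathcal F_\infty$ has a bounded inverse on the boundary of some small disk in $\mathcal U$ centered at $z_0$. For large $q$, the inverses $\mathcal F_q^{-1}$ are uniformly bounded on this circle, and hence at $z_0$ by the maximum principle. This contradicts the fact that $\mathcal F_\infty(z_0)$ has a nonzero kernel.
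\end{proof}

\begin{remark}
For $\omega=1/2$, $\gamma\to0$ as $m\to\infty$. For fixed $\theta$, divergence then occurs as soon as $\theta\zeta$ exceeds $(1+o(1))\,H/h$.
\end{remark}

\subsection{Optimal number of identical corrections}

For given $m$, call $(\theta,\zeta)$ \emph{safe} if \eqref{eq:model} converges for every $q$, every admissible schedule and every initial guess. Define the worst convergence factor over $D$ steps as
\[
\varrho(\theta,\zeta,D):=\sup\ \limsup_{k\to\infty}\|e^k\|^{D/k}.
\]
The supremum is over $q$, the initial guess, and the admissible schedules with latencies at most $D$.

\begin{theorem}\label{theo:opt}
Assume \eqref{eq:omega}.
\begin{enumerate}
\item Every pair satisfying \eqref{eq:safe} is safe. Every safe pair satisfies $\theta<4$ and $\theta\zeta\le3m$.
\item Under \eqref{eq:safe}, $1-\varrho(\theta,\zeta,D)$ lies between two positive constant multiples of $\theta\min(\zeta,D)/m$.
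\item For all $\theta$ and $\zeta$, $1-\varrho(\theta,\zeta,D)\lesssim\min(\zeta,D,m)/m$. Hence the pair $(\theta_0,m)$ maximizes $1-\varrho$ up to a constant factor, simultaneously for all $D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $n(k)\to\infty$, the first item follows from Theorems \ref{theo:conv}--\ref{theo:div} and \eqref{eq:excite}. Letting $q\to\infty$ in Theorem \ref{theo:rate} gives $1-\varrho\lesssim\theta\min(\zeta,D)/m$ for all pairs. Conversely, an interval of $D'\le D$ steps between two arrivals begins with $\min(\zeta,D')\ge D'\min(\zeta,D)/D$ corrections. So $n(k)\ge(k-D)\min(\zeta,D)/D$. Under \eqref{eq:safe}, Theorem \ref{theo:conv} then gives $\varrho\le(1+c\theta/m)^{-\min(\zeta,D)/2}$. As $\theta\zeta/m\le1$, the second item follows. For the third, note that $1-\varrho\le1$, and that $\varrho>1$ when $\theta\ge4$, because latency $1$ is allowed.
\end{proof}

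With $(\theta,\zeta)=(\theta_0,m)$ and latencies at most $D$, the error is thus reduced by a factor $\varepsilon$ within $O((m+D)\log(m/\varepsilon))$ steps. With $\zeta=1$, the asymptotic worst-case cost is at least of order $mD$ steps per digit for large $m$, whatever $\theta$.

\section{Implementation aspects}
\label{sec:impl}

\subsection{Common correction steps}
\label{sec:pace}

The accumulated correction is one scalar per subdomain, determined by the coarse solutions and the step counter. A process can thus keep it apart from its local vector, send only the local vector, and add the scalars of its neighbors to the interface data it reads. The model assumes that the processes agree on the counter, for instance through a common clock, and on the steps $\tau_j$. Their local solves need not be simultaneous.

Some agreement of this kind is needed for the estimate of Theorem \ref{theo:conv}. Suppose that $B\ge2$ and that only the active processes apply the correction. Fix $m$ and $\theta$, take $\tau_1=1$, and let $e^0=w$ be the unit eigenvector in \eqref{eq:ground}. For large $q$, Lemma \ref{lem:smooth} gives
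\[
\frac1{2m}\le\|\Pi w\|^2=\ip w{\Pi w}\le r(w)\|\Pi w\|_*,\qquad\text{so}\quad\|\Pi w\|_*\gtrsim\frac q{\sqrt m}.
\]
Vectors supported in distinct cubes of the same color are orthogonal. For one of the two colors, taken as $S_0$, the vector $v:=\sum_{s\in S_0}E_s\Pi w$ thus has $\|v\|\gtrsim q/\sqrt m$. Since $\sum_{s\in S_0}Q_s$ is an orthogonal projection, $\|e^1\|\ge(\theta\|v\|-1)/2$. This is unbounded as $q\to\infty$, so no error bound independent of $p$ can hold.

\subsection{Comparison with reported experiments}

The experiments of \cite{GM} use overlap, unrelaxed local solves and local counters. They lie outside our assumptions, and the following comparison is only heuristic. For $\theta=1$ and $\gamma\approx0$, the polynomial \eqref{eq:poly} of the smoothest errors ($\xi=1$) is $z^2-z+\zeta/m$. Its largest root modulus is about $1-1/m$ at $\zeta=1$, is smallest at $\zeta=m/4$, and exceeds $1$ for $\zeta>m$. The runs on $1600$ cores have $20$ to $32$ nodes per subdomain side, so $m/4$ lies between $5$ and $8$. This is consistent with the good performance reported for $6$ to $8$ identical corrections, and with the deterioration of unlimited reuse when slow processes lengthen the coarse cycle.

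\section{Conclusion}
\label{sec:concl}

For Poisson's problem with piecewise constant coarse functions and relaxed block-Jacobi iterations, a coarse solution can be applied a number of times proportional to $H/h$ with constant damping, and no larger order is safe. This choice is optimal up to constants for every latency. It remains so under bounded load imbalance and bounded interface delays, provided that snapshots and corrections follow a common counter.

The constant $\theta_0$ is not explicit, and we have not proved convergence for $\theta=1$. The exact constant in the threshold for $\theta\zeta h/H$ remains open, as does the extension to unrelaxed overlapping solvers.

\end{document}
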